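# BINNED DATA AND THEIR PROJECTIONS: THE MEMORY NEEDED TO VIEW A DENSITY FROM EVERY DIRECTION

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from a compactly supported, twice continuously differentiable $d$-variate density is reduced to a summary. From it, any $p$-dimensional projection chosen later must be estimated at the optimal rate. For fixed $p<d$ we study the memory required, ignoring factors $n^{o(1)}$ in both memory and error. Under pointwise mean squared error, the answer for one pass is $\min\{n^{d/(p+4)},n\}$ bits, and ordinary bin counts attain it. With free access to the sample, a summary smaller by a power of $n$ exists, and we find its exact exponent. We also find the one-pass exponent for integrated mean squared error when $d-p\le\max(4,p)$, using a new lower bound on the memory needed to detect a weak signal.

*Key words and phrases.* Nonparametric density estimation, binned data, frequency polygons, projection pursuit, one-pass algorithms, memory lower bounds.

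## 1. Introduction.

In this paper we ask how much of a multivariate sample must be kept if its low-dimensional projections are to be examined later. One method is to bin the data once, interpolate the counts, and integrate out the unwanted directions. We show that, for pointwise accuracy with twice differentiable densities, no one-pass method improves on the memory this uses by any power of $n$. In particular, *when all one-dimensional projections are wanted, one pass can compress the sample by a power of $n$ if and only if the data have at most four dimensions.*

1.1 *Motivation.* Scott (1985) designed the averaged shifted histogram for interactive work with large samples. The data are scanned once, and all later smoothing is performed on the bin counts. He showed that little statistical efficiency is lost, and he closed by proposing that such estimators be combined with projection.

These two ideas compete. Binning lets the analyst discard the data before choosing the smoothing parameter. In exploratory work the projection is also chosen afterwards, and a mesh fine enough for every $p$-dimensional projection has about $n^{d/(p+4)}$ bins. One may hope that a better summary avoids this cost, since most projections of a smooth density are much smoother than the density itself.

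Such a summary does exist (Theorem 2). For $p\ge4$, all projections together need essentially no more storage than one. However, a summary with the optimal pointwise accuracy cannot be computed in one pass, or in $n^{o(1)}$ passes, with appreciably less memory than the bins use (Theorem 1). If only integrated error matters, an adaptive one-pass method does improve on binning (Theorem 3).

1.2 *Background.* The accuracy of binned multivariate estimators was studied further by Hjort (1986) and Hall and Wand (1996). Zhu and Lafferty (2018) and Turner, Liu and Rigollet (2021) treat the storage of a single function estimate. Friedman, Stuetzle and Schroeder (1984) build a density from selected projections, and Bickel and Ritov (2003) ask when one estimate can serve many functionals. To our knowledge, the memory needed for all projections has not been determined before.

Our lower bounds reduce to detecting one of $M$ possible perturbations, each of size $\rho$. When the perturbations involve independent coordinates, memory times sample size must be of order $M/\rho^2$; see Shamir (2014) and Braverman et al. (2016). Projections of one observation are far from independent. Dagan and Shamir (2018) allow dependence when $\rho$ is polynomially small in $M$. For general nearly orthogonal families, Garg, Kothari, Liu and Raz (2021) obtain memory bounds proportional to $1/\rho$, whereas the known algorithms use memory proportional to $1/\rho^2$. Theorem 4 in the Appendix gives $\rho^{-2}\min(1,M/n)$, up to logarithmic factors, for every bounded orthonormal family and every $\rho$.

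## 2. Views and summaries.

2.1 *Definitions.* Fix $1\le p<d$. For an orthogonal $d\times d$ matrix $U$, let $\pi_Ux$ consist of the first $p$ coordinates of $U^Tx$. The *view* of a function $g$ is

$$g_U(y)=\int_{\mathbb R^{d-p}}g(U(y,z))\,dz,\qquad y\in\mathbb R^p .$$

If $X$ has density $f$, then $\pi_UX$ has density $f_U$.

Let $X_1,\dots,X_n$ be a random sample from $f$. A *$k$-pass procedure with $m$ bits* reads the sample in order $k$ times and maintains a state in $\{0,1\}^m$. Each new state is a measurable function of the time, the old state and the current observation. An *unrestricted summary* is any $m$-bit function of the whole sample. In either case $\hat f_U(y)$ is computed from $U$, $y$ and the final $m$ bits. Running time is not restricted.

Randomization is allowed. In the lower bounds, the random bits are available free of charge at all times. Our upper bounds do not need to remember them.

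2.2 *Regularity conditions and notation.* Fix an infinitely differentiable, spherically symmetric density $f_0$ that is positive exactly on the open unit ball. Let $\mathcal F$ consist of the twice continuously differentiable densities that vanish outside this ball and whose partial derivatives of orders $0$, $1$ and $2$ are bounded by $A$. We assume that $f_0$ satisfies these bounds with $A/2$. Define

$$\mathrm{MSE}=\sup_{f\in\mathcal F,\,U,\,y}E[\hat f_U(y)-f_U(y)]^2,\qquad \mathrm{IMSE}=\sup_{f\in\mathcal F,\,U}E\int(\hat f_U-f_U)^2 .$$

The classical optimal rate for a single $p$-variate density is $n^{-4/(p+4)}$. We call a sequence of procedures *efficient* for MSE or IMSE if that risk is at most $n^{-4/(p+4)+o(1)}$. The true views are uniformly bounded and vanish for $|y|>1$. We may truncate the estimates accordingly, so efficiency for MSE implies efficiency for IMSE. The *memory exponent* of a class of procedures is the infimum of those $\beta$ for which an efficient sequence in the class uses $O(n^\beta)$ bits.

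We write

$$H=n^{1/(p+4)},\qquad \varepsilon=H^{-2},\qquad L=H^{4/(d-p+4)},\qquad \gamma=\max\Big\{p,\ \frac{4d}{d-p+4}\Big\}.$$

Thus $\varepsilon^2$ is the optimal rate, $n\varepsilon^2=H^p$, and $L^{-(d-p+4)}=\varepsilon^2$. By checking the endpoints,

$$H^4T^{p-4}\le\max(L^d,H^p)=H^\gamma\qquad\text{for }L\le T\le H. \tag{2.1}$$

We round $H$ and $L$ to powers of two when convenient. Throughout, $\delta>0$ is small and $n$ is large. The positive constants $c$ and $C$ may change from line to line. In $n^{C\delta}$ the constant depends only on $d$. Total variation distance is denoted by TV.

Two facts will be used repeatedly. First, let $\tilde g$ denote the Fourier transform of $g$. The transform of $g_U$ at $\omega$ is $\tilde g(U(\omega,0))$. For uniformly distributed $U$ and $F\ge0$, polar coordinates give

$$E_U\int_{\mathbb R^p}F(U(\omega,0))\,d\omega=c\int_{\mathbb R^d}F(\xi)|\xi|^{p-d}\,d\xi. \tag{2.2}$$

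Second, put $\|g\|_*=\sup_{U,y}|g_U(y)|$. Suppose that $g$ vanishes outside the ball of radius 2 and has a Lipschitz constant polynomial in $n$. Then $g_U(y)$ also has such a Lipschitz constant in $(U,y)$. Hence $\|g\|_*$ is attained, to within $1/n$, on a fixed net of polynomially many pairs $(U,y)$.

## 3. Mean squared error: binning is optimal.

Take a cubic mesh of width $h$, and let $a(x)$ be the center of the bin containing $x$. With $K(x)=\prod_j(1-|x_j|)_+$, the multilinear frequency polygon (see Hjort, 1986) is

$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-a(X_i)}h\Big). \tag{3.1}$$

It is a density and depends only on the bin counts.

THEOREM 1. (a) *With $h=(\log n/n)^{1/(p+4)}$, the estimator* (3.1) *can be computed in one pass with $O(\min\{h^{-d},n\}\log n)$ bits, and*

$$\sup_{f\in\mathcal F}E\|\hat f-f\|_*^2=O\big((\log n/n)^{4/(p+4)}\big).$$

(b) *Every $k$-pass procedure with $m$ bits that is efficient for MSE satisfies*

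$$km\ge \min\{n^{d/(p+4)},n\}\,n^{-o(1)}.$$

*Thus the one-pass memory exponent for MSE is $\min\{d/(p+4),1\}$.*

3.1 *Views of the frequency polygon.* We store the address and count of each occupied bin, which gives the memory bound.

The average of $f$ over a bin differs from its central value by $O(h^2)$, and multilinear interpolation has error $O(h^2)$. Hence $\|E\hat f-f\|_*=O(h^2)$.

For fixed $(U,y)$, the value $\hat f_U(y)$ is an average of $n$ independent terms. Each is at most $Ch^{-p}$ and vanishes unless $|\pi_UX_i-y|\le Ch$, an event of probability $O(h^p)$. By Bernstein's inequality the random error is $O((\log n/nh^p)^{1/2})=O(h^2)$, except with probability smaller than any prescribed power of $1/n$. A union bound over the net proves (a), since the error never exceeds $Ch^{-p}$.

3.2 *A bound for any number of passes.* The next lemma combines the product structure of communication protocols, as used by Braverman et al. (2016), with a bound on a quantized score in the spirit of Barnes, Han and Özgür (2020).

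Let $\theta$ be a random index, and let $P_\theta$ have density $1+u_\theta$ with respect to $P_0$. We write $E_0$ for expectation under $P_0$, and $E_\theta$ for averaging over the index. Let $\Delta_\theta$ be the TV distance between the laws of the final state, together with the random bits, under $P_\theta$ and $P_0$.

LEMMA 1. *Suppose that $E_0u_\theta^2\le\sigma$ for all $\theta$, that $E_\theta u_\theta(x)^2\le\sigma$ for all $x$, and that*

$$E_\theta(E_0[u_\theta v])^2\le(\sigma/M)E_0v^2\qquad\text{for all }v\in L_2(P_0). \tag{3.2}$$

*Then for a $k$-pass procedure with $m\ge1$ bits and any integer $b$ with $2n\sigma\le b\le n$,*

$$(E_\theta\Delta_\theta)^2\le C\Big[\frac{(n\sigma)^2}{b}+kmb^2\sigma\Big(\frac nM+\log n\Big)\Big].$$

PROOF. Condition on the random bits. Divide the sample into $b$ consecutive blocks of length at most $t=\lceil n/b\rceil$, so that $t\sigma\le1$. Let $\Pi$ list the states at the end of every block in every pass. It has $kbm$ bits.

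Each event $\{\Pi=z\}$ is a product of events concerning the separate blocks, so the blocks are independent given $\Pi$. If $L_i$ is the likelihood ratio of block $i$, the likelihood ratio of $\Pi$ is therefore $\prod_i(1+a_i)$, where $a_i=E_0[L_i-1\mid\Pi]$. For $i\ne j$, conditional independence also gives

$$E_0a_ia_j=E_0(L_i-1)(L_j-1)=0 .$$

Put $V_\theta=\sum_iE_0a_i^2=E_0(\sum_i a_i)^2$. Since $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$,

$$\Big(1-\prod(1+a_i)\Big)_+\le\Big|\sum a_i\Big|+4\sum a_i^2 .$$

This is trivially true also when some $|a_i|>\frac12$. As $\Delta_\theta\le1$, it follows that $\Delta_\theta\le5V_\theta^{1/2}$.

Write $L_i-1=S_i+R_i$, where $S_i$ is the sum of $u_\theta(X_j)$ over the block. The terms in the expansion of the product $L_i$ are orthogonal, so

$$E_0R_i^2\le e^{t\sigma}-1-t\sigma\le(t\sigma)^2 .$$

The remainders thus contribute at most $C(n\sigma)^2/b$ to $V_\theta$.

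Regard $Y_j=(u_\theta(X_j))_\theta$ as a vector in the Hilbert space of square integrable functions of $\theta$. It has mean zero and $\|Y_j\|^2\le\sigma$. By (3.2) and duality, its covariance operator has norm at most $\sigma/M$. Let $v_z$ be the unit vector in the direction of $E_0[S_i\mid\Pi=z]$. Then

$$E_0\|E_0[S_i\mid\Pi]\|^2\le E_0\max_z\langle v_z,S_i\rangle^2\le Ckbm\,E_0\Big\|\sum_jY_j\otimes Y_j\Big\|,$$

where $j$ runs over the block. The last step is symmetrization followed by the bound for the maximum of $2^{kbm}$ Rademacher sums.

Rudelson's (1999) inequality, applied in the span of these vectors, gives

$$E_0\Big\|\sum_jY_j\otimes Y_j\Big\|\le C\big(t\,\|E_0Y_1\otimes Y_1\|+\sup\|Y_1\|^2\log(t+1)\big)\le C\sigma\Big(\frac nM+\log n\Big).$$

Summing over the $b$ blocks proves the lemma. ∎

3.3 *Bumps in an unknown view.* Let $T=Hn^{-\delta}$. Choose a smooth, compactly supported $\psi$ on $\mathbb R^p$ with $\psi(0)\ne0$ and $|\tilde\psi(\omega)|^2\le C|\omega|^{d-p}$. A $d$th partial derivative of a suitable bump function will do.

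Let $\theta=(U,y)$, with $U$ uniform and $y$ independently uniform on $\{|y|\le\frac12\}$. Let $P_0$ have density $f_0$, and put

$$\psi_\theta(x)=\psi(T(\pi_Ux-y)),\qquad u_\theta=cT^{-2}(\psi_\theta-E_0\psi_\theta).$$

For small $c$, the density $f_0(1+u_\theta)$ belongs to $\mathcal F$. The quantities $E_0\psi_\theta$, $E_0\psi_\theta^2$ and $E_\theta\psi_\theta(x)^2$ are all $O(T^{-p})$. So the first two conditions of Lemma 1 hold with $\sigma=CT^{-p-4}$.

In checking (3.2) we may assume $E_0v=0$. Put $g=vf_0$. As a function of $y$, $E_0[\psi_\theta v]$ is a convolution with $g_U$. Plancherel's identity and (2.2) give

$$E_\theta(E_0[\psi_\theta v])^2\le CT^{-2p}E_U\int|\tilde g(U(\omega,0))|^2\,|\omega/T|^{d-p}d\omega\le CT^{-p-d}E_0v^2 .$$

Thus (3.2) holds with $M=T^d$.

At the point $(U,y)$, the views of $P_\theta$ and $P_0$ differ by at least $cT^{-2}=c\varepsilon n^{2\delta}$. By Markov's inequality an efficient procedure distinguishes them, so $\Delta_\theta\to1$ uniformly in $\theta$.

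We have $n\sigma=Cn^{(p+4)\delta}$. Take $b=\lceil n^{3(p+4)\delta}\rceil$. The first term in Lemma 1 tends to zero, so the second is bounded away from zero. Hence $km\ge\min(H^d,n)\,n^{-C\delta}$. Since $\delta$ is arbitrary, Theorem 1 is proved.

## 4. Summaries computed from the whole sample.

The cost in Theorem 1 comes from reading the data sequentially. The views themselves can be stored in much less space.

THEOREM 2. *For unrestricted summaries, the memory exponent is $\gamma/(p+4)$, both for MSE and for IMSE.*

When $p\ge4$ we have $\gamma=p$, the value for a single view. When $p<4$ the exponent increases with $d$ but remains below $4/(p+4)$.

4.1 *Construction.* We use Maurey's method of random thinning; see Pisier (1981). Fix $f\in\mathcal F$, and let $I_Tf$ be its multilinear interpolant on the mesh $T^{-1}\mathbb Z^d$. Then $\sup|f-I_Tf|\le CT^{-2}$. For each power of two $T$ with $L<T\le H$,

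$$I_Tf-I_{T/2}f=\sum_vc_vK(Tx-v),\qquad |c_v|\le CT^{-2},$$

with $O(T^d)$ nonzero terms. Keep each term independently with probability $q_T=(L/T)^{d-p+4}$, and divide the retained terms by $q_T$. By (2.1), the expected number retained is $O(H^4T^{p-4})=O(H^\gamma)$.

At a given $(U,y)$, only $O(T^{d-p})$ terms have a nonzero view, and each such view is $O(T^{p-d-2})$. The thinning error is therefore a sum of independent centered variables. Its variance is at most $CT^{p-d-4}/q_T=C\varepsilon^2$, and each variable is bounded by

$$CT^{p-d-2}/q_T=CT^2\varepsilon^2\le C\varepsilon .$$

By Bernstein's inequality and the net, this error has $\|\cdot\|_*$ norm $O(\varepsilon\log n)$, with probability at least $1-1/n$.

Add the thinned levels to $I_Lf$, and round each coefficient to $O(\log n)$ bits. With positive probability the result is within $C\varepsilon\log^2n$ of $f$ and has a description of $O(H^\gamma\log^2n)$ bits.

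Let $\mathcal G$ be the finite set of functions having such a description. It does not depend on $f$. We store the member $g$ of $\mathcal G$ nearest in $\|\cdot\|_*$ to the frequency polygon $\hat f$ of Theorem 1. Then

$$\|g-f\|_*\le2\|\hat f-f\|_*+C\varepsilon\log^2n,$$

so this summary is efficient for both risks.

4.2 *Lower bound.* It suffices to treat IMSE. Let $T=Ln^{-\delta}$, and let $\psi\ne0$ be smooth, supported in the unit cube of $\mathbb R^d$, and of integral zero. Consider the members of $\mathcal F$ given by

$$f_0(x)+cT^{-2}\sum_v\omega_v\psi(Tx-v),\qquad\omega_v\in\{0,1\},$$

with $N\asymp T^d$ disjoint bumps inside $\{|x|\le\frac12\}$. By the Varshamov–Gilbert lemma (Tsybakov, 2009), there are at least $2^{N/8}$ vectors $\omega$ of which any two differ in at least $N/8$ places.

The difference $g$ of two such densities has $\int g^2\asymp T^{-4}$ and $\int|\nabla g|^2=CT^2\int g^2$. Apply Jensen's inequality to the convex function $s^{(p-d)/2}$ of $s=|\xi|^2$, with weight proportional to $|\tilde g(\xi)|^2$. With (2.2), this gives

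$$E_U\int g_U^2=c\int|\tilde g(\xi)|^2|\xi|^{p-d}d\xi\ge cT^{p-d-4}\ge n^\delta\varepsilon^2 .$$

Given an efficient summary, choose the candidate whose views are nearest to the estimated views in this averaged norm. This recovers $\omega$ with probability tending to one. For each value of the random bits, only $2^m$ answers are possible. Hence $m\ge N/8-1\ge L^dn^{-C\delta}$.

Now repeat the argument for the single view $U=I$. Take $T=Hn^{-\delta}$ and $N\asymp T^p$ bumps $cT^{-2}\psi(Ty-v)\zeta(z)$, where $\psi$ is now $p$-variate and $\zeta\ge0$ is a fixed smooth bump near the origin. The squared distances between views are at least $cT^{-4}\ge n^\delta\varepsilon^2$, so $m\ge H^pn^{-C\delta}$. By (2.1), Theorem 2 is proved.

## 5. Integrated mean squared error.

A bump that matters for MSE can be barely detectable with the whole sample. A feature that matters for IMSE can be detected sooner. Part of the sample may then be used to decide what to record about the rest.

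THEOREM 3. *The one-pass memory exponent $\beta$ for IMSE satisfies*

$$\max\{\gamma,\min(d-p,4)\}\le(p+4)\beta\le\max\{\gamma,d-p\}.$$

*In particular, if $d-p\le\max(4,p)$, then*

$$\beta=\frac1{p+4}\max\Big\{p,\ \frac{4d}{d-p+4},\ d-p\Big\}.$$

This range includes every case in which binning compresses the sample by a power of $n$.

5.1 *Lower bound.* The term $\gamma$ comes from Theorem 2. For the other term, let $T=Hn^{-\delta}$, and let $\xi$ range over the $M\asymp T^d$ integer vectors in $[T/2,T]^d$. Put $\chi_\xi(x)=c\sin(\xi\cdot x)$.

These functions have mean zero under $f_0$, by symmetry. They are orthogonal on $[-\pi,\pi]^d$ and $f_0$ is bounded, so they satisfy condition (A.1) of the Appendix for small $c$. With $\rho=cT^{-2}$, the densities $f_0(1+\rho\chi_\xi)$ lie in $\mathcal F$.

If the first column of $U$ is $\xi/|\xi|$, the perturbation changes that view by $c\rho\sin(|\xi|y_1)(f_0)_U(y)$. The squared $L_2$ norm of this change is at least $cT^{-4}=c\varepsilon^2n^{4\delta}$. An efficient procedure therefore distinguishes each of these densities from $f_0$. Theorem 4 gives

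$$m\ge c\min(T^4,T^{d+4}/n)/\log^6n\ge\min(H^4,H^{d-p})\,n^{-C\delta}.$$

5.2 *Frequencies that affect a view.* For $\xi\in\mathbb Z^d$, let $\phi_\xi=Ee^{-i\xi\cdot X}$. By Parseval's identity,

$$\sum_{|\xi|>T}|\phi_\xi|^2\le CT^{-4}. \tag{5.1}$$

Let $\kappa$ be smooth, equal to one on the unit ball, and zero outside the ball of radius 2. Then $f=(2\pi)^{-d}\kappa\sum\phi_\xi e^{i\xi\cdot x}$.

Let $V_U$ be the span of the first $p$ columns of $U$. If $g=\kappa\sum a_\xi e^{i\xi\cdot x}$, then $\tilde g(\omega)=\sum a_\xi\tilde\kappa(\omega-\xi)$. Apply the Cauchy–Schwarz inequality and integrate over $\omega\in V_U$. Since $\tilde\kappa$ decreases rapidly, for every $N$ we get

$$\int|g_U|^2\le C_N\sum_\xi|a_\xi|^2\,(1+\operatorname{dist}(\xi,V_U))^{-N}. \tag{5.2}$$

For each power of two $T$ with $L<T\le H$, consider the *shell* of integer vectors with $T/2<|\xi|\le T$. A *tube* is the part of a shell within distance $2n^\delta$ of a $p$-dimensional subspace. We take these subspaces from a net of polynomial size. The net is fine enough that, for any $U$, the part of a shell within $n^\delta$ of $V_U$ lies in one tube. A tube has at most $n^{C\delta}T^p$ points.

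We shall use the first half of the sample to find a set $S$ of frequencies in $\{|\xi|\le H\}$, containing all those with $|\xi|\le L$, such that with probability $1-O(1/n)$,

$$|S|\le H^\gamma n^{C\delta},\qquad\sum_{\xi\in\tau\setminus S}|\phi_\xi|^2\le\varepsilon^2n^{C\delta}\quad\text{for every tube }\tau. \tag{5.3}$$

5.3 *Screening the frequencies.* Let $\alpha$ run through $n^{\delta-1},2n^{\delta-1},4n^{\delta-1},\dots$, stopping at the first value that is at least $\varepsilon^2$. Each pair $(T,\alpha)$ is treated separately, and $S$ is the union of the results together with the low frequencies. For one pair, put

$$q=\min(1,\alpha/\varepsilon^2),\qquad B_i=\{\xi\text{ in the shell}:|\phi_\xi|^2\ge4^i\alpha\},\qquad s_i=8^in^\delta .$$

Start with $S_0=\emptyset$, and perform $r=\lceil2d/\delta\rceil+2$ rounds. Round $i$ has three steps.

1. Form $\Omega_i$ by selecting each frequency in the shell independently with probability $q$.
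2. Estimate each selected $\phi_\xi$ from $\lceil C\log n/\alpha\rceil$ new observations. Let $R_i$ contain the frequencies whose estimates have modulus at least $\frac34\,2^i\sqrt\alpha$.
3. Starting from $S_{i-1}$, repeatedly add any tube that contains at least $s_i$ points of $R_i$ not yet covered. Call the result $S_i$, and let $k_i$ be the number of tubes added.

The output is $S_r\cup R_r$.

The following statements hold simultaneously with probability $1-O(1/n)$. By Hoeffding's inequality, every estimate in step 2 has error less than $\sqrt\alpha/4$. Hence

$$\Omega_i\cap B_i\subset R_i\subset\Omega_i\cap B_{i-1}.$$

For a fixed set $W$, Chernoff's bounds give, except with probability $2e^{-x}$,

$$|\Omega_i\cap W|\le2q|W|+x,\qquad q|W|\le2|\Omega_i\cap W|+2x. \tag{5.4}$$

Condition on the earlier rounds. Apply (5.4) to all sets $W=(B\cap G)\setminus(G'\cup S_{i-1})$, where $B$ is $B_{i-1}$ or $B_i$, and $G$ and $G'$ are unions of $j\ge1$ and $j'\ge0$ tubes. There are polynomially many tubes, so $x=C(j+j')\log n$ suffices for a union bound.

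At the end of round $i$, every tube has fewer than $s_i$ uncovered points of $R_i$. Take $G'$ to consist of the tubes just added. For every union $G$ of $j$ tubes we obtain

$$q\,|(B_i\cap G)\setminus S_i|\le2js_i+C(j+k_i)\log n. \tag{5.5}$$

Now let $G$ consist of the tubes added in round $i+1$. It contains at least $s_{i+1}k_{i+1}$ points of $(\Omega_{i+1}\cap B_i)\setminus S_i$. By (5.4) and (5.5),

$$8s_ik_{i+1}\le4s_ik_{i+1}+C(k_i+k_{i+1})\log n .$$

Thus $k_{i+1}\le n^{-\delta/2}k_i$. Since $k_1\le n^d$, we have $k_r=0$. Then (5.5) gives $|(B_r\cap\tau)\setminus S_r|\le3s_r/q$ for every tube $\tau$.

The second part of (5.3) follows by separating the frequencies of a tube according to size.

- For $\alpha<\varepsilon^2$, the uncovered frequencies with $4^r\alpha\le|\phi_\xi|^2<2\cdot4^r\alpha$ contribute $O(n^\delta\varepsilon^2)$. There are $O(\log n)$ such values of $\alpha$.
- For the largest $\alpha$ we have $q=1$, so all of $B_r$ lies in $R_r$ and is retained.
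- Frequencies with $|\phi_\xi|^2<4^rn^{\delta-1}$ contribute at most $n^{C\delta}H^p/n=n^{C\delta}\varepsilon^2$.

For the first part of (5.3), note that (5.1) gives $q|B_0|\le C(H/T)^4$. By (5.4), $|R_i|\le C(H/T)^4\log n$. Since $k_i\le|R_i|$, the output has at most $n^{C\delta}H^4T^{p-4}$ points, and (2.1) applies.

5.4 *Memory and error.* The set $\Omega_i$ is never stored in full. We generate it in order, $m_0=\lceil H^{d-p}n^\delta\rceil$ frequencies at a time, and test each such group on its own batch of observations. By (5.4), $|\Omega_i|\le C(qH^d+\log n)$. The number of observations used in a round is therefore at most

$$\frac{C\log n}{\alpha}\Big(1+\frac{qH^d+\log n}{m_0}\Big)\le Cn^{1-\delta}\log^2n ,$$

where we used $q/\alpha\le\varepsilon^{-2}$ and $H^p/\varepsilon^2=n$. There are $O(\log^2n)$ rounds in all, so half of the sample is enough. Each counter needs $O(\log n)$ bits, with negligible rounding error. The total memory is $\max(H^\gamma,H^{d-p})\,n^{C\delta}$ bits. If either budget is exceeded, we stop and return zero.

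With the second half of the sample, compute the empirical coefficients $\hat\phi_\xi$ for $\xi\in S$. Return the views of the real part of

$$(2\pi)^{-d}\kappa(x)\sum_{\xi\in S}\hat\phi_\xi e^{i\xi\cdot x},$$

truncated as in Section 2.2. We bound the IMSE by (5.2).

Frequencies farther than $n^\delta$ from $V_U$ contribute negligibly when $N$ is large. Among the others, those with $|\xi|>H$ contribute $O(\varepsilon^2)$, by (5.1). The other omitted frequencies lie in $O(\log n)$ tubes and contribute $\varepsilon^2n^{C\delta}$, by (5.3). At most $H^pn^{C\delta}$ estimated frequencies remain, each with variance $O(1/n)$. The exceptional event contributes $O(1/n)$.

Hence $\mathrm{IMSE}\le\varepsilon^2n^{C\delta}$. Letting $\delta$ tend to zero slowly with $n$ proves Theorem 3.

## 6. Examples.

Table 1 lists some memory exponents. An entry of 1 means that essentially as much memory is needed as for the raw data. The rows with $d=4$ correspond to four-channel data such as the satellite measurements that motivated Scott (1985).

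TABLE 1. *Memory exponents for $p$-dimensional views of $d$-variate data*

| $p$ | $d$ | Unrestricted | One pass, IMSE | One pass, MSE |
|---|---|---|---|---|
| 1 | 2 | 8/25 | 8/25 | 2/5 |
| 1 | 3 | 2/5 | 2/5 | 3/5 |
| 1 | 4 | 16/35 | 3/5 | 4/5 |
| 1 | 5 | 1/2 | 4/5 | 1 |
| 2 | 4 | 4/9 | 4/9 | 2/3 |
| 2 | 6 | 1/2 | 2/3 | 1 |
| 3 | 4 | 16/35 | 16/35 | 4/7 |
| 3 | 7 | 1/2 | 4/7 | 1 |
| 4 | 8 | 1/2 | 1/2 | 1 |

The row $p=1$, $d=5$ shows all three effects. Every univariate view can be stored in about $n^{1/2}$ bits. One pass needs about $n^{4/5}$ bits to obtain the views with optimal integrated error, and about $n$ bits to obtain them with optimal pointwise error.

## 7. Discussion and conclusions.

Bin counts are usually recommended because they are simple. Theorem 1 gives a stronger reason. When a display must be accurate at each point, as in drawing contours, no one-pass sketch, adaptive mesh or subsample supports all projections with a smaller memory exponent.

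The theorem also locates the limit of this way of working. For $d\ge p+4$, the analyst must keep essentially all of the data, make many passes, restrict the projections in advance, or accept a slower rate. The number four enters as twice the assumed number of derivatives. These are worst-case asymptotic statements, and they do not say how often real data have high-dimensional structure.

One case remains open. For IMSE with $d-p>\max(4,p)$, the bounds in Theorem 3 do not meet.

## APPENDIX

THEOREM 4. *Let $\chi_1,\dots,\chi_M$ satisfy*

$$|\chi_\theta|\le1,\qquad E_0\chi_\theta=0,\qquad E_0\Big(\sum_\theta c_\theta\chi_\theta\Big)^2\le\sum_\theta c_\theta^2\quad\text{for all real }c_\theta. \tag{A.1}$$

*Let $P_\theta$ have density $1+\rho\chi_\theta$ with respect to $P_0$, where $0<\rho\le1$. Suppose that a one-pass procedure with $m$ bits and $n\ge n_0$ observations has $M^{-1}\sum_\theta\Delta_\theta\ge\frac12$, with $\Delta_\theta$ as in Section 3.2. Then*

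$$m\ge\frac{c\,\min(1,M/n)}{\rho^2\log^6(Mn)},$$

*where $c$ and $n_0$ are absolute constants.*

For example, learning an $N$-bit parity from at most $2^N$ equations, each correct with probability $(1+\rho)/2$, requires $c/(\rho^2N^6)$ bits. This exceeds the bound of order $N^2/\rho$ of Garg et al. (2021) when $\rho$ is much smaller than $N^{-8}$.

PROOF. We may fix the random bits and assume $m\ge1$. By appending observations that are ignored, we may also assume $n=2^J$. Put $\Lambda=\log(Mn)$. Let $Z_t$ be the state after $t$ observations. All expectations are under $P_0$.

For $a<s<b$, the blocks $(X_t)_{a<t\le s}$ and $(X_t)_{s<t\le b}$ are independent given $(Z_a,Z_s,Z_b)$. The conditional law of the first depends only on $(Z_a,Z_s)$, and that of the second only on $(Z_s,Z_b)$. We call this the Markov property.

*Truncated likelihood ratios.* Fix $\theta$. For each dyadic interval $I=(a,b]$, define

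$$\ell_I^*=\begin{cases}E[1+\rho\chi_\theta(X_b)\mid Z_a,Z_b],&|I|=1,\\ E[\ell_{I_1}\ell_{I_2}\mid Z_a,Z_b],&I\text{ has halves }I_1<I_2,\end{cases}\qquad \ell_I=\min(\ell_I^*,1+1/J).$$

By induction and the Markov property,

$$0\le\ell_I\le E\Big[\prod_{t\in I}(1+\rho\chi_\theta(X_t))\,\Big|\,Z_a,Z_b\Big]. \tag{A.2}$$

Put $D_I=1-E\ell_I$. For $I=(0,n]$, the right side of (A.2) is the likelihood ratio of $Z_n$. Therefore $\Delta_\theta\le1/J+D_{(0,n]}$.

By (A.2), the conditional mean of $1-\ell_{I_2}$, given the observations preceding $I_2$, is nonnegative. Since $\ell_{I_1}\le1+1/J$, it follows that

$$D_I\le D_{I_1}+(1+1/J)D_{I_2}+E(\ell_I^*-\ell_I).$$

For $|I|=1$ we have $D_I=E(\ell_I^*-\ell_I)$. Iterating, and using $(1+1/J)^J\le e$, we obtain

$$\Delta_\theta\le\frac1J+e\sum_IE(\ell_I^*-1-1/J)_+ . \tag{A.3}$$

*A linear upper bound.* We claim that

$$\ell_I^*-1\le\rho\,E[S_{I,\theta}\mid Z_a,Z_b],\qquad S_{I,\theta}=\sum_{t\in I}w_{\theta,t}\chi_\theta(X_t), \tag{A.4}$$

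where the weights $w_{\theta,t}\in[0,e]$ depend on $I$ and on $Z_a,\dots,Z_{t-1}$.

For $|I|=1$, take the weight to be one. Otherwise put $S_{I,\theta}=S_{I_1,\theta}+\ell_{I_1}S_{I_2,\theta}$, and let $s$ be the midpoint of $I$. Induction and the Markov property give

$$\ell_{I_1}\ell_{I_2}-1=(\ell_{I_1}-1)+\ell_{I_1}(\ell_{I_2}-1)\le\rho\,E[S_{I,\theta}\mid Z_a,Z_s,Z_b].$$

Averaging over $Z_s$ proves (A.4). Each weight is a product of at most $J$ factors, none exceeding $1+1/J$, so it is at most $e$.

*The loss in one interval.* Fix $I$, and let $\Theta$ be the set of $\theta$ for which $\ell_I^*>1+1/J$. This set is determined by $(Z_a,Z_b)$, so it has at most $4^m$ possible values. By (A.4),

$$\sum_\theta E(\ell_I^*-1-1/J)_+\le E\Big[\rho\sum_{\theta\in\Theta}S_{I,\theta}-\frac{|\Theta|}J\Big]. \tag{A.5}$$

For a fixed nonempty set $B$ of indices, define

$$g_{B,t}(x)=\frac1{e|B|}\sum_{\theta\in B}w_{\theta,t}\chi_\theta(x).$$

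The variables $g_t=g_{B,t}(X_t)$ are martingale differences bounded by one. By (A.1), their conditional variances satisfy $v_t\le1/|B|$. Lemma 2 below shows that, outside an event of probability $Je^{-10\Lambda}$,

$$\sum_{t\in I}(g_t^2+v_t)\le Q_B:=C\Lambda^3(1+|I|/|B|)\qquad\text{for all }B .$$

Since $e^{x-x^2/2}\le1+x+x^2/2$, the process

$$\exp\Big\{\lambda\sum g_t-\frac{\lambda^2}2\sum(g_t^2+v_t)\Big\}$$

is a supermartingale, as in Bercu and Touati (2008). For fixed $B$, the probability that $\sum g_t>(2Q_Bx)^{1/2}$ while $\sum(g_t^2+v_t)\le Q_B$ is therefore at most $e^{-x}$.

Take $x=2m+10\Lambda$, and sum over the possible values of $\Theta$. Outside an event of probability $(J+1)e^{-10\Lambda}$,

$$\rho\sum_{\theta\in\Theta}S_{I,\theta}\le\mu|\Theta|+\mu(|\Theta||I|)^{1/2},\qquad\text{where }\mu=C\rho\sqrt m\,\Lambda^2 .$$

If $\mu>1/(2J)$, then $m\ge c/(\rho^2\Lambda^6)$ and we are done. Otherwise the quantity in brackets in (A.5) is at most

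$$\mu(|\Theta||I|)^{1/2}-\frac{|\Theta|}{2J}\le\frac{J\mu^2|I|}{2}.$$

On the exceptional event it is at most $eMn$.

The lengths of the dyadic intervals sum to $(J+1)n$. Averaging (A.3) over $\theta$ now gives

$$\frac12\le\frac1J+\frac{C\Lambda^6\rho^2mn}{M}+O(1/n),$$

which proves the theorem. ∎

The remaining lemma adapts to martingales the sampling argument that Rudelson and Vershynin (2008) use for restricted isometries.

LEMMA 2. *With probability at least $1-Je^{-10\Lambda}$, every nonempty $B$ satisfies*

$$\sum_{t\in I}g_{B,t}(X_t)^2\le C\Lambda^3(1+|I|/|B|).$$

PROOF. Fix $\eta=2^{-j}$ with $1\le j\le J$, and let $r=\lceil64\Lambda/\eta^2\rceil$. For a list $\nu$ of $r$ indices, let $g_{\nu,t}$ be the average of $w_{\theta,t}\chi_\theta/e$ over the list. Put

$$N_\nu=\#\{t\in I:|g_{\nu,t}(X_t)|>\eta/2\},\qquad \bar N_\nu=\sum_{t\in I}P_0\{x:|g_{\nu,t}(x)|>\eta/2\}.$$

Successive conditioning gives $E\exp(N_\nu-2\bar N_\nu)\le1$. Hence, except with probability $e^{-10\Lambda}$, all $M^r$ lists satisfy

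$$N_\nu\le2\bar N_\nu+r\log M+10\Lambda. \tag{A.6}$$

Fix such an outcome and a set $B$. Draw the entries of $\nu$ independently and uniformly from $B$. For every $t$ and $x$, Hoeffding's inequality shows that $|g_{\nu,t}(x)-g_{B,t}(x)|>\eta/4$ with probability at most $2e^{-r\eta^2/32}\le1/n$.

Average (A.6) over $\nu$, and apply Chebyshev's inequality to $g_{B,t}$. This gives

$$\#\{t\in I:|g_{B,t}(X_t)|>\eta\}\le\frac{32|I|}{\eta^2|B|}+r\log M+10\Lambda+3\le\frac C{\eta^2}\Big(\frac{|I|}{|B|}+\Lambda^2\Big).$$

Multiply by $4\eta^2$ and sum over the $J$ values of $\eta$. The terms with $|g_{B,t}(X_t)|\le1/n$ add at most one. ∎
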